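# Complete Verification of Fairness Properties via Finitely Many Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fairness verifier VeriFair propagates confidence intervals through the syntax of a specification. Its inference rules are sound, but they can need arbitrarily many times more samples than the meaning of the specification requires. We ask how much of this loss is inherent in the rules. We prove that for every specification and every $C>3$, there is a fixed, finite list of sufficient conditions with which the unchanged rules decide every confidence box whose $C$-fold dilation determines the answer. This fails for every $C<3$. Consequently, as the error probability tends to zero, the rules can be made to use at most $9+\eta$ times the samples of an ideal verifier with the same intervals, for any $\eta>0$. The factor nine is independent of the specification and the number of variables, and it cannot be improved.

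## 1 Introduction

Whether a machine learning model treats subpopulations fairly is often expressed by inequalities between a few probabilities, which can be estimated by sampling. VeriFair [Bastani et al. 2019] builds a scalable verifier on this observation. It maintains a confidence interval for each probability, and pushes these intervals through the specification using one inference rule per operator.

These rules are a form of interval arithmetic, so they forget that two occurrences of a variable have the same value. Equivalent specifications can therefore have very different costs. Our goal is to separate the loss caused by the way a specification is written from the loss caused by the rules. In particular, we ask: *can every specification be compiled, before any data is seen, into finitely many specifications on which the rules are nearly as precise as exact reasoning?*

The difficulty is uniformity. One finite list must work arbitrarily close to the boundary between fair and unfair, including near singular points of that boundary. Known expressiveness theorems for interval analysis allow an additive error [Baader et al. 2020; Wang et al. 2022], and give no guarantee below that error.

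We show that the answer is yes, and we determine the exact loss. Our contributions are:

- We prove that the rules are complete up to any dilation factor $C>3$, for all specifications and for boxes of all sizes and shapes (Section 4.2).
- We give a specification in two variables for which no factor $C<3$ is possible (Section 4.3).
- We deduce that the worst-case asymptotic cost of using the rules is a factor of exactly nine in samples (Section 5).

## 2 Motivating Example

Suppose a lender replaces a classifier, and requires that the spread of acceptance rates between two groups does not increase. Let $x_1,x_2$ be the old rates and $x_3,x_4$ the new ones. Using the usual formula for a sum of squared deviations, the requirement is

$$D(x_1,x_2)-D(x_3,x_4)\ge0,\qquad D(p,q)=p^2+q^2-\tfrac12(p+q)^2.$$

Let the true rates be $\mu=(\frac12+\theta,\frac12-\theta,\frac12,\frac12)$. The requirement holds throughout the cube of radius $\theta/2$ around $\mu$. However, on the cube of radius $\varepsilon$, the rules compute the value $2\theta^2$ with error $8\varepsilon+8\varepsilon^2$. Thus, they need $\varepsilon<\theta^2/4$. The number of samples scales as $\varepsilon^{-2}$, so at $\theta=0.01$ the loss is a factor of about 40,000.

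Now consider the condition

$$(x_1-x_2-x_3+x_4\ge0)\wedge(x_1-x_2+x_3-x_4\ge0).$$

It implies the requirement, and the rules derive it once $\varepsilon\le\theta/2$. Here, we found a good condition by factoring. In general, the polynomials involved are irreducible, and repeated variables cannot be removed.

## 3 Problem Formulation

### 3.1 Specifications and Inference Rules

***Specification language.*** We use the language of Bastani et al. [2019]. Terms and specifications are

$$X::=x_i\mid c\mid X+X\mid -X\mid X\cdot X\mid X^{-1},\qquad Y::=X\ge0\mid Y\wedge Y\mid Y\vee Y\mid\neg Y,$$

where $c\in\mathbb R$, and $x_1,\dots,x_d$ stand for the means of Bernoulli variables $Z_1,\dots,Z_d$. A specification is *defined* at a point if no inverted subterm vanishes there. It *holds* if it is defined and true.

***Inference rules.*** A *box* with center $b$ and radii $\rho_i>0$ is $B=\prod_i[b_i-\rho_i,b_i+\rho_i]$. Its dilation $sB$ has the same center and radii $s\rho_i$. The rules assign to a term $X$ the estimate $E=X(b)$ and a radius $r=r_B(X)$:

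$$r_B(x_i)=\rho_i,\qquad r_B(c)=0,\qquad r_B(-X)=r,\qquad r_B(X+X')=r+r',$$

$$r_B(X\cdot X')=|E|r'+|E'|r+rr',\qquad r_B(X^{-1})=\frac{r}{|E|(|E|-r)}\quad\text{if }|E|>r.$$

A term *evaluates* on $B$ if all the side conditions for inverses hold. The atom $X\ge0$ is then derived true if $E-r\ge0$, and false if $E+r<0$. Connectives combine the values derived for their arguments.

We write $B\vdash Y$ if $Y$ is derived true. In that case, every atom of $Y$ is defined and has a constant truth value on $B$, so $Y$ holds throughout $B$. The original rules also track failure probabilities, which we handle by a single union bound over the variables.

### 3.2 Certificates

**Definition 3.1.** A ***certificate*** for $S\subseteq\mathbb R^d$ is a specification that holds only at points of $S$. A family $\mathcal Y$ of certificates is ***$C$-complete*** for $S$ if for every box $B$,

$$CB\subseteq S\quad\Longrightarrow\quad B\vdash Y'\text{ for some }Y'\in\mathcal Y.$$

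Let $Y$ be the specification to be verified. We assume that it takes both truth values on $[0,1]^d$, and that it is defined at the true mean vector $\mu$. For $I\in\{\mathsf{true},\mathsf{false}\}$, let

$$S_I=\mathbb R^d\setminus\{\nu\in[0,1]^d: Y\text{ is defined at }\nu\text{ with value }\neg I\}.$$

This set is semialgebraic, and $\mu\in S_I$ exactly when $I$ is the correct answer. The *margin* $\gamma$ is the $\ell_\infty$ distance from $\mu$ to the points of $[0,1]^d$ where $Y$ has the opposite value.

## 4 Verification Algorithm

### 4.1 High-Level Algorithm

We use the same confidence intervals as VeriFair. Let

$$\varepsilon(\delta,n)=\sqrt{\frac{\frac35\log(\log_{11/10}n+1)+\frac59\log(24/\delta)}{n}}.$$

With probability at least $1-\delta$, the average of the first $n$ samples of a Bernoulli variable is within $\varepsilon(\delta,n)$ of its mean for all $n$ simultaneously [Zhao et al. 2016; Bastani et al. 2019, Theorem A.3].

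**Algorithm 1.** The inputs are $Y$, an error probability $\Delta\le1/2$, and a constant $C\in(3,4]$.

1. For each $I$, fix a finite $C$-complete family $\mathcal Y_I$ of certificates for $S_I$.
2. In round $n=1,2,\dots$, sample each $Z_i$ once. Let $B_n$ be the cube of radius $\varepsilon_n=\varepsilon(\Delta/d,n)$ around the empirical means.
3. Return $I$ as soon as $B_n\vdash Y'$ for some $Y'\in\mathcal Y_I$.

Step 1 does not depend on the classifier, the population model, or $\Delta$.

### 4.2 Completeness of the Inference Rules

Our main result says that Step 1 is always possible.

**Theorem 4.1.** *For every semialgebraic set $S\subseteq\mathbb R^d$ and every $C>3$, there is a finite $C$-complete family of certificates for $S$, each of which is a conjunction of atoms.*

The proof is in Appendices A.1–A.4. By a compactness argument, it suffices to certify one box at a time, provided we allow boxes over a field with infinitesimals. For such a box, we proceed in three stages:

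1. Every polynomial can be written so that the rules overestimate its size by only a bounded factor.
2. Every polynomial that is nearly affine on the box can be written with asymptotically no overestimation.
3. Bounds on products of such polynomials and their inverses force membership in $S$.

Only the last stage loses a constant. A product controls absolute values, so an interval $[a-r,a+r]$ that contains zero must be replaced by $[-|a|-r,|a|+r]$. The latter lies in $[a-3r,a+3r]$.

If $C$ and the constants in $Y$ are rational, the families are computable. We enumerate finite families with symbolic constants. For each one, the existence of constants making it a $C$-complete family of certificates is a first-order sentence over the reals, so it is decidable. By Theorem 4.1, the search ends, and it yields real algebraic constants.

### 4.3 Choosing $C$

The constant three is forced by the language. Write $u=x_1-\frac12$ and $v=x_2-\frac12$, and let

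$$Y_{\rm cusp}\equiv(-v\ge0)\vee(u^3-v^2\ge0).$$

**Theorem 4.2.** *Let $S$ be the set $S_{\mathsf{true}}$ of $Y_{\rm cusp}$, let $\mathcal Y$ be any finite family of certificates for $S$, and let $1\le C<3$. There is a cube $B\subseteq[0,1]^2$ with $CB\subseteq S$ such that no member of $\mathcal Y$ is derived true on any box containing $B$.*

The proof is in Appendix A.5.

## 5 Theoretical Guarantees

### 5.1 Termination, Soundness, and Precision

**Theorem 5.1.** *Algorithm 1 returns an incorrect answer with probability at most $\Delta$. If $\gamma>0$, it terminates almost surely, and with probability at least $1-\Delta$ it terminates within*

$$O\Big(\gamma^{-2}\big(\log(d/\Delta)+\log\log(3/\gamma)\big)\Big)$$

*rounds. The implied constant is absolute.*

The proof is in Appendix A.6. The condition $\gamma>0$ is weaker than the termination condition of Bastani et al., which excludes a tie in any atom. For example, $(x_1\ge\frac12)\wedge(x_2\ge\frac12)$ has margin $\frac14$ at $(\frac12,\frac14)$, although its first atom is tied.

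### 5.2 Comparison to an Ideal Verifier

Let $J$ be the number of rounds used by Algorithm 1. On the same samples, let $J^*$ be the first $n$ for which $B_n$ lies in $S_{\mathsf{true}}$ or in $S_{\mathsf{false}}$. No verifier whose answer must be valid throughout $B_n$ can stop before $J^*$.

**Theorem 5.2.** *(a) For every specification and every $\mu$ with $\gamma>0$, almost surely*

$$\limsup_{\Delta\to0}J/J^*\le C^2.$$

*(b) For $Y_{\rm cusp}$, any finite families of certificates used in Step 1, and any $\eta>0$, there is a $\mu$ with $\gamma>0$ such that almost surely*

$$\liminf_{\Delta\to0}J/J^*\ge9-\eta.$$

The proof is in Appendix A.7.

## 6 Discussion

***Other confidence intervals.*** Theorem 4.1 places no restriction on the shape of the box. Thus, the same families work when groups are sampled at different rates, or when the radii depend on the empirical variances.

***Other interval arithmetics.*** The usual endpoint arithmetic [Moore 1966] produces intervals contained in $[E-r,E+r]$, so Theorem 4.1 holds for it. The proof of Theorem 4.2 uses only that a decided atom has a constant truth value on the box. Hence three is also the threshold for endpoint arithmetic, and even for an oracle that decides each atom exactly.

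***Limitations.*** We prove no bound on the size of the families, and the enumeration in Section 4.2 is not practical. We have not implemented Algorithm 1. We also do not settle whether $C=3$ itself is always attainable.

## 7 Related Work

***Verifying fairness.*** The closest work is Bastani et al. [2019], from which we take the language, the rules, and the sampling loop. They prove soundness and eventual termination. Maneriker et al. [2023] optimize the allocation of failure probability among subexpressions. Henzinger et al. [2023] construct estimators for entire arithmetic expressions, and Chugg et al. [2023] give sequential audits based on betting. To our knowledge, no earlier work determines the best precision that the rules can reach.

***Sequential testing.*** The rate $\gamma^{-2}\log(1/\Delta)$ is not new. Likelihood-based tests attain asymptotically optimal sample complexity by optimizing over the alternative hypothesis in each round [Garivier and Kaufmann 2016; Juneja and Krishnasamy 2019]. Our results concern what can be achieved by evaluating fixed expressions on intervals.

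***Interval analysis.*** Endpoint arithmetic is exact when no variable is repeated [Moore 1966], but some polynomials have no exact expression [Kosheleva et al. 2017]. Baader et al. [2020] and Wang et al. [2022] construct neural networks whose interval bounds are accurate up to an additive error. Mirman et al. [2021] show that interval analysis of ReLU networks cannot be complete. Our guarantee is multiplicative, holds at all scales, and has an optimal constant. Demmel et al. [2005] study an analogous question for rounding errors, where some polynomials cannot be evaluated accurately even with branching.

***Real algebraic geometry.*** Every open semialgebraic set is a finite union of sets defined by strict polynomial inequalities [Bochnak et al. 1998]. Theorem 4.1 is a quantitative counterpart of this finiteness theorem, and our use of compactness follows the model-theoretic approach of van den Dries [1982]. Parusiński [2014] covers bounded open subanalytic sets by cells that preserve the distance to the complement up to a constant. That constant is allowed to depend on the set, and the result does not concern interval evaluation.

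Our proofs also use expansions in key polynomials [MacLane 1936] and cancellation-free decompositions of vectors [Rockafellar 1969]. The sign symmetry behind Theorem 4.2 is of the kind used to show that sets are not basic [Andradas et al. 1996].

## 8 Conclusion

After a finite amount of preprocessing, the inference rules of VeriFair lose a factor arbitrarily close to three in radius, and to nine in samples, on every specification. Both constants are optimal. It remains open how small the families of certificates can be made.

## References

- C. Andradas, L. Bröcker, J. Ruiz. 1996. *Constructible Sets in Real Geometry.* Springer.
- M. Baader, M. Mirman, M. Vechev. 2020. Universal approximation with certified networks. *ICLR.*
- O. Bastani, X. Zhang, A. Solar-Lezama. 2019. Probabilistic verification of fairness properties via concentration. *OOPSLA.* arXiv:1812.02573.
- J. Bochnak, M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry.* Springer.
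- B. Chugg, S. Cortes-Gomez, B. Wilder, A. Ramdas. 2023. Auditing fairness by betting. *NeurIPS.*
- J. Demmel, I. Dumitriu, O. Holtz. 2005. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350.
- L. van den Dries. 1982. Some applications of a model theoretic fact to (semi-)algebraic geometry. *Indag. Math.* 44.
- A. Garivier, E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. *COLT.*
- T. Henzinger, M. Karimi, K. Kueffner, K. Mallik. 2023. Monitoring algorithmic fairness. *CAV.*
- S. Juneja, S. Krishnasamy. 2019. Sample complexity of partition identification using multi-armed bandits. *COLT.*
- O. Kosheleva, V. Kreinovich, S. Sriboonchitta. 2017. Simplest polynomial for which naive (straightforward) interval computations cannot be exact. Report UTEP-CS-17-58.
- S. MacLane. 1936. A construction for absolute values in polynomial rings. *Trans. AMS* 40.
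- P. Maneriker, C. Burley, S. Parthasarathy. 2023. Online fairness auditing through iterative refinement. *KDD.*
- D. Marker. 2002. *Model Theory: An Introduction.* Springer.
- M. Mirman, M. Baader, M. Vechev. 2021. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.
- R. Moore. 1966. *Interval Analysis.* Prentice-Hall.
- A. Parusiński. 2014. Regular covers for open relatively compact subanalytic sets. arXiv:1405.1845.
- R. T. Rockafellar. 1969. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications.*
- Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. 2022. Interval universal approximation for neural networks. *POPL.*
- S. Zhao, E. Zhou, A. Sabharwal, S. Ermon. 2016. Adaptive concentration inequalities for sequential decision problems. *NIPS.*

## A Proofs of Theoretical Results

### A.1 Boxes with Infinitesimals

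***The field.*** Fix a real closed field $R\supset\mathbb R$ that is *saturated* in the following sense: a family of at most continuum many definable subsets of $R^n$ has a common point whenever all its finite subfamilies do. Such fields exist, and first-order statements transfer between $\mathbb R$ and $R$ [Marker 2002].

In A.1–A.4, boxes have centers and radii in $R$. Terms, and polynomials in $x_1,\dots,x_d$, always have coefficients in $\mathbb R$.

For tuples over $R$, write $a\equiv a'$ if every real polynomial has the same sign at both. By quantifier elimination, they then satisfy the same formulas with real parameters. By saturation, for each tuple $c$ there is then a $c'$ with $(a,c)\equiv(a',c')$.

We use the following notation for elements of $R$:

- $a\lesssim a'$ means $|a|\le n|a'|$ for some $n\in\mathbb N$, and $a\asymp a'$ means $a\lesssim a'\lesssim a$.
- $o(1)$ denotes an infinitesimal. Then $a\ll a'$ means $a=o(1)a'$, and $a\sim a'$ means $a=(1+o(1))a'$.
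- $a$ is *finite* if $a\lesssim1$. In that case, $\operatorname{st}a$ is the real number infinitesimally close to it.

***Magnitudes.*** Let $m_B(X)=|X(b)|+r_B(X)$. The rules give

$$m_B(X+X')\le m_B(X)+m_B(X'),\quad m_B(XX')=m_B(X)m_B(X'),\quad m_B(X^{-1})=\frac1{|X(b)|-r_B(X)}.\tag{1}$$

By structural induction, shrinking radii preserves evaluation and does not increase $r_B(X)$. Moreover,

$$r_{sB}(X)\le s\,r_B(X)\qquad(0<s\le1).\tag{2}$$

A *term for* $g$ is a term that equals $g$ as a rational function.

***Reductions.*** For a polynomial $g$, let $g_B(t)=g(b+\rho t)$, where $\rho t=(\rho_it_i)_i$. The *norm* $\|g\|$ is the largest absolute value of a coefficient of $g_B$. For $g\ne0$, the *reduction* of $g$ is the nonzero real polynomial $\bar g=\operatorname{st}(g_B/\|g\|)$.

We call a nonzero $g$ *flat* if $\bar g$ is constant, and *active* otherwise. We call it *linear* if $\deg\bar g=1$, whatever the degree of $g$. Its *slope* is then $\ell(g)=\nabla\bar g$. All these notions depend on $B$. We use four facts.

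**(P1)** We have $\|gh\|\asymp\|g\|\|h\|$, and the reduction of $gh$ is a positive multiple of $\bar g\bar h$. If $g$ is flat, then $\|g\|=|g(b)|$, and $g(b+\rho t)\sim g(b)$ for finite $t$.

**(P2)** If $\bar g$ involves $t_i$, then $\|\partial_ig\|\asymp\|g\|/\rho_i$, and the reduction of $\partial_ig$ is a positive multiple of $\partial\bar g/\partial t_i$. Otherwise, $\|\partial_i g\|\ll\|g\|/\rho_i$. Thus, an active polynomial with no active first derivative is linear.

**(P3)** Let $e_j$ be the largest absolute coefficient of degree $j$ in $g_B$. Dilation by $s$ multiplies $e_j$ by $s^j$. Suppose that $k=\deg\bar g\le1$ and $\deg g>k$. Then

$$s=\min_{j>k,\ e_j\ne0}(e_k/e_j)^{1/(j-k)}\gg1,$$

and we call $sB$ the *breakpoint* of $g$. There, the norm of $g$ is $\asymp s^k\|g\|$, and its reduction has degree greater than $k$. If $k=1$, this reduction vanishes at $0$, where its gradient is a positive multiple of $\ell(g)$.

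**(P4)** Let $g_1,\dots,g_k$ be linear, and let $U$ be a set of coordinates whose unit vectors, together with the slopes, are linearly independent. Suppose $t\in\mathbb R^d$ and $\operatorname{st}(z_a/\|g_a\|)=\bar g_a(t)$ for each $a$. Then some $t'$ satisfies $\operatorname{st}t'=t$, $t'_U=t_U$, and $g_a(b+\rho t')=z_a$ for all $a$.

The first three facts follow directly from the definitions. For (P4), enlarge $U$ until the system is square. Inverting its real linear part puts it in the form $t'=t+e(t')$, where $e$ is a polynomial map with infinitesimal coefficients. Brouwer's theorem for polynomial maps transfers to $R$, and gives a solution in the unit cube around $t$. This solution is infinitesimally close to $t$.

### A.2 Evaluation up to a Bounded Factor

For a rational function $g$, write $g\lhd\lambda$ if some term for $g$ evaluates on $cB$ with magnitude $\lesssim\lambda$, for some real $c\in(0,1]$. A polynomial is *tight* if $g\lhd\|g\|$.

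By (1) and (2), the relation $\lhd$ respects sums and products, and passes to smaller boxes with the same center. If $h$ is flat and tight, then decreasing $c$ makes its radius at most $|h(b)|/2$, so $1/h\lhd1/\|h\|$. Finally, if $g\lhd\lambda$ on $sB$ with $s\gg1$, then the same term evaluates on $B$ with radius $\lesssim\lambda/s$.

**Lemma A.1.** *Every polynomial is tight on every box.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Thus, polynomials that omit a variable are tight on every box.

Suppose $P$ has degree $n\ge1$ in a variable $v$, with leading coefficient $\kappa$. For any $g$, repeated division gives

$$\kappa^Ng=\sum_ja_jP^j,\qquad\deg_va_j<n.\tag{3}$$

If the nonzero summands have linearly independent reductions, then those of largest norm cannot cancel, so $\|a_jP^j\|\lesssim\|\kappa^Ng\|$ for all $j$. If, in addition, $\kappa$ is flat and $P$ and the $a_j$ are tight, then $g$ is tight. We find a suitable $P$ in two cases.

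***Case 1: some active polynomial omits a variable.*** Call $g$ *$v$-active* if $\bar g$ involves $t_v$. Fix variables $v\ne w$ such that some $v$-active polynomial omits $w$. Let $n$ be the least $v$-degree of a $v$-active polynomial. Let $n'$ be the least $v$-degree of one that omits $w$.

To *stretch* $B$ is to multiply $\rho_v$ by some $s\ge1$. This multiplies the coefficient of $t_v^j$ in $g_B$ by $s^j$, which has three consequences:

- A $v$-active polynomial stays $v$-active, so $n$ and $n'$ do not increase.
- A polynomial that is not $v$-active after the stretch has an unchanged norm.
- If $g$ involves $v$ but is not $v$-active, some stretch makes it $v$-active without changing its norm.

We use induction on $n+n'$, with $v$ and $w$ fixed.

*Polynomials of small degree are tight.* Let $\deg_va<n$. If $a$ omits $v$, it is tight. Otherwise, stretch until $a$ is $v$-active, keeping its norm. Then $n$ has decreased, so $a$ is tight on the stretched box, and hence on $B$.

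*Choice of $P$.* Among $v$-active polynomials of $v$-degree $n$, choose $P$ of least total degree. If $\partial\bar P/\partial t_v$ involved some $t_i$, then $\partial_iP$ would be $v$-active, contradicting minimality. Therefore,

$$\bar P=c\,t_v+(\text{terms without }t_v),\qquad c\in\mathbb R\setminus\{0\}.\tag{4}$$

In the same way, we obtain $Q$ that omits $w$, has $v$-degree $n'$, and has a reduction of the form (4).

*The leading coefficient $\kappa$ of $P$ is flat.* Suppose $\bar\kappa$ involves $t_i$. The polynomial $P^*=\kappa\,\partial_iP-P\,\partial_i\kappa$ has $v$-degree less than $n$, and

$$\operatorname{st}\frac{\rho_iP^*_B}{\|\kappa\|\|P\|}=\bar\kappa\frac{\partial\bar P}{\partial t_i}-\bar P\frac{\partial\bar\kappa}{\partial t_i}.$$

The coefficient of $t_v$ is $-c\,\partial\bar\kappa/\partial t_i\ne0$. So $P^*$ is $v$-active, a contradiction.

The reduction of a nonzero $a_jP^j$ in (3) has degree $j$ in $t_v$, so these reductions are independent. It remains to treat $P$.

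*The polynomial $P$ is tight.* Apply (3) to $Q$, and write $\kappa^NQ=a_0+HP$. We have $\|a_0\|\lesssim\|\kappa^NQ\|$, and $a_0$ is not $v$-active. Hence $\|HP\|\asymp\|\kappa^NQ\|$, and the reduction of $HP$ has the form (4). By (P1), $H$ is flat. Also, $HP$ is tight, because $\kappa$, $Q$, and $a_0$ are. Since $P=(HP)/H$, it suffices to show that $H$ is tight.

This holds if $H$ omits $v$. Otherwise, stretch until $H$ is $v$-active, keeping its norm. We claim that $n+n'$ decreases. Suppose that $n$ does not. Then $a_0$ is still not $v$-active, so its norm is unchanged and remains $\lesssim\|HP\|$. The reduction of $HP$ now has degree at least two in $t_v$. The same then holds for $\kappa^NQ$, and thus for $Q$. So $\partial_vQ$ is $v$-active, and $n'$ has decreased. By induction, $H$ is tight on the stretched box, and hence on $B$.

***Case 2: no active polynomial omits a variable.*** Let $v=x_d$. The *rank* of a box is the lexicographically least pair $(\deg_vP,\deg P)$ with $P$ active, or $(\infty,\infty)$ if there is none. We use induction on the rank, all boxes in Case 1 being settled. Let $n\ge1$ be the first component of the rank.

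A nonconstant polynomial $a$ with $\deg_va<n$ is flat. Its breakpoint has smaller rank, and its norm there is unchanged. So $a$ is tight. If $n=\infty$, we are done.

Otherwise, let $P$ attain the rank. By (P2), $P$ is linear. Its leading coefficient omits $v$, so it is flat. The reduction of a nonzero $a_jP^j$ in (3) has degree $j$. Again, it remains to show that $P$ is tight.

If $\deg P=1$, the term $c_0+\sum_ic_ix_i$ suffices. Otherwise, some $\partial_iP$ is active at the breakpoint $sB$ of $P$, so $sB$ has smaller rank. Thus, $P\lhd s\|P\|$ on $sB$. The same term has radius $\lesssim\|P\|$ on $B$, and $|P(b)|\le\|P\|$. ∎

**Corollary A.2.** *If $\|g\|\lesssim\lambda$ and $\operatorname{st}(g_B/\lambda)$ is constant, then some term for $g$ evaluates on $B$ with radius $\ll\lambda$.*

*Proof.* The nonconstant coefficients of $g_B$ are $\ll\lambda$. So the norm of $g$ is still $\lesssim\lambda$ on $sB$ for some $s\gg1$. Apply Lemma A.1 there. ∎

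A *flat quotient* is a quotient of two flat polynomials. By the corollary, every flat quotient $q$ has a term with radius $\ll|q(b)|$ on $B$. We always use such terms for them.

### A.3 Asymptotically Exact Evaluation

***Classes.*** Two positive elements of $R$ have the same *class* if their ratio is $\asymp|q(b)|$ for a flat quotient $q$. Rescaling $q$ by a real constant improves $\asymp$ to $\sim$. The classes form a group under multiplication. The class of a polynomial is that of its norm.

For a class $\omega$, let $A_\omega$ be the real span of the reductions of linear polynomials of class $\omega$. Every nonzero element of $A_\omega$ is a positive multiple of the reduction of a polynomial of class $\omega$. Indeed, we can equalize norms by multiplying by flat polynomials, and then take a real linear combination.

Let $V_\omega\subseteq\mathbb R^d$ be the space of gradients of elements of $A_\omega$, and let $V=\sum_\omega V_\omega$. If $g$ is linear and $\ell(g)_i\ne0$, then $\partial_ig$ is flat, so $g$ has the class of $\rho_i$ by (P2). Hence *the spaces $V_\omega$ are supported on disjoint sets of coordinates.*

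**Lemma A.3.** *For $g\neq0$, the reduction $\bar g$ is a real linear combination of products $\bar L_1\cdots\bar L_j$, $j\ge0$, where the $L_i$ are linear and $L_1\cdots L_j$ has the class of $g$. In particular, $\bar g$ is invariant under translation by $V^\perp$.*

*Proof.* We use induction on $m=\deg\bar g$. If $m=0$, then $g$ has trivial class, and the empty product suffices.

Let $m\ge1$, and let $F$ be the homogeneous part of $\bar g$ of degree $m$. We claim that $F$ is invariant under $V^\perp$. For $m=1$, this is the definition of $V$. For $m\ge2$, every $\partial\bar g/\partial t_i$ is invariant by induction. So the derivative of $\bar g$ along a vector of $V^\perp$ is constant, and that of $F$ is zero.

Gaussian elimination in each $V_\omega$ gives linear polynomials $P_a$ whose slopes $\ell_a$ form a basis of $V$, and indices $i_a$ such that $\ell_a$ is the only basis vector that is nonzero at $i_a$. Euler's identity becomes

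$$mF=\sum_a\frac{\langle\ell_a,t\rangle}{(\ell_a)_{i_a}}\frac{\partial F}{\partial t_{i_a}}.$$

The polynomial $f=\prod_a\partial_{i_a}P_a$ is flat. Define the polynomial

$$g'=f\cdot\Big(g-\frac1m\sum_a\frac{P_a\,\partial_{i_a}g}{\partial_{i_a}P_a}\Big).$$

Then

$$\operatorname{st}\frac{g'_B}{f(b)\|g\|}=\bar g-\frac1m\sum_a\frac{\bar P_a}{(\ell_a)_{i_a}}\frac{\partial\bar g}{\partial t_{i_a}}.$$

The right side has degree less than $m$. If it is nonzero, it is a multiple of the reduction of $g'$, and $g'$ has the class of $g$. Each nonzero $\partial\bar g/\partial t_{i_a}$ is a multiple of the reduction of $\partial_{i_a}g$, and in that case $P_a\partial_{i_a}g$ has the class of $g$. The claim follows by applying the induction hypothesis to $g'$ and these derivatives. ∎

A linear polynomial $g$ is *sharp* if some term for it evaluates on $B$ with radius at most

$$(1+o(1))\sum_i\rho_i|\partial_ig(b)|\ \sim\ \|g\|\,|\ell(g)|_1.$$

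By (2), sharpness passes to $sB$ for $s\le1$, provided $g$ is also linear there.

**Lemma A.4.** *On every box, every linear polynomial is sharp.*

*Proof.* We first establish two ways of transferring sharpness, and then use induction on $d$.

***Step 1: sums without cancellation.*** Suppose that $g$ is linear, the $g_j$ are sharp, and for nonzero reals $c_j$,

$$\ell(g)=\sum_jc_j\ell(g_j),\qquad|\ell(g)|_1=\sum_j|c_j|\,|\ell(g_j)|_1.$$

We show that $g$ is sharp. The support of each $\ell(g_j)$ lies in that of $\ell(g)$, so $g_j$ has the class of $g$. Choose flat quotients $q_j$ with $q_j(b)\|g_j\|\sim c_j\|g\|$. The gradients cancel in $g-\sum_jq_jg_j$. After clearing its flat denominator, Corollary A.2 gives a term for this difference with radius $\ll\|g\|$. Adding back the $q_jg_j$ gives a term for $g$ with radius at most $\|g\|(\sum_j|c_j||\ell(g_j)|_1+o(1))$.

***Step 2: descent from a breakpoint.*** Suppose that $g$ is linear on $B$ with $\deg g\ge2$, and that all polynomials linear on its breakpoint $B'=sB$ are sharp there. We show that $g$ is sharp on $B$. In this step, norms, reductions, and classes refer to $B'$. By (P3), $\bar g(0)=0$ and $\ell=\nabla\bar g(0)\ne0$.

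Expand $\bar g$ using Lemma A.3. Consider first the products with no factor vanishing at $0$. Rescale their factors to equal $1$ at $0$. Let $c_k$ be the coefficient of the $k$th such product, and let $\alpha_{k\omega}$ be its number of factors of class $\omega$. Then $\sum_kc_k=0$.

The gradient at $0$ of such a product is the sum of the gradients of its factors. A product with exactly one vanishing factor contributes a multiple of the gradient of that factor. The other products contribute nothing. Collecting factors by class, we obtain $a_\omega\in A_\omega$ with

$$\ell=\sum_\omega\nabla a_\omega,\qquad\beta_\omega:=a_\omega(0)=\sum_kc_k\alpha_{k\omega}.$$

Let $\Lambda$ be the lattice of integer vectors $\alpha$ for which $\prod_\omega\omega^{\alpha_\omega}$ is trivial. All the products have the same class, so the differences $\alpha_k-\alpha_{k'}$ lie in $\Lambda$. Since $\sum_kc_k=0$, the vector $\beta$ lies in the real span of $\Lambda$.

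The vectors in this span whose entries are each zero or of the same sign as the corresponding entry of $\beta$ form a rational polyhedral cone. Therefore, $\beta=\sum_j\xi_j\alpha^{(j)}$, where $\xi_j>0$ and each $\alpha^{(j)}\in\Lambda$ lies in this cone. We obtain

$$\ell=\sum_{\beta_\omega=0}\nabla a_\omega+\sum_j\xi_j\Big(\sum_{\beta_\omega\ne0}\alpha^{(j)}_\omega\frac{\nabla a_\omega}{\beta_\omega}\Big).\tag{5}$$

This sum has no cancellation, because $\alpha_\omega^{(j)}/\beta_\omega\ge0$ and different classes have disjoint supports.

For each $a_\omega\ne0$, choose a polynomial $L_\omega$ of class $\omega$ whose reduction is proportional to $a_\omega$. It is either flat or sharp on $B'$. We attach a polynomial $G$ to each nonzero summand of (5). For the first kind, take $G=L_\omega$. For the second kind, with $\alpha=\alpha^{(j)}$, take

$$G=f\prod_{\alpha_\omega>0}L_\omega^{\alpha_\omega}-f'\prod_{\alpha_\omega<0}L_\omega^{-\alpha_\omega}.$$

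Here $f,f'$ are flat, and are chosen so that the two products have values $M\neq0$ and $(1+o(1))M$ at $b$. This is possible because $\alpha\in\Lambda$, and $|L_\omega(b)|\asymp\|L_\omega\|$ when $\beta_\omega\ne0$. For both kinds, $\bar G(0)=0$, and $\nabla\bar G(0)$ is a nonzero multiple of the summand.

Choose $\theta\ll1$ that is at least $1/s$, at least $|g(b)|/\|g\|$, and at least every $|G(b)|/\|G\|$. On $\theta B'$, the polynomials $g$ and $G$ are linear, with slopes proportional to $\ell$ and to the summands of (5).

Each $G$ is sharp on $\theta B'$. For the first kind, this follows from (2). For the second kind, (2) shows that the ratio of radius to absolute value is at most $\theta(|\nabla a_\omega/\beta_\omega|_1+o(1))$ for $L_\omega$, and is $\ll\theta$ for $f$ and $f'$. These ratios add under multiplication, up to terms $\lesssim\theta^2$. So $G$ has radius at most

$$\theta|M|\Big(\sum_{\beta_\omega\ne0}|\alpha_\omega|\,|\nabla a_\omega/\beta_\omega|_1+o(1)\Big).$$

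Since the supports are disjoint, this is the required bound. By Step 1, $g$ is sharp on $\theta B'\supseteq B$, and hence on $B$.

***Step 3: boxes with $\dim V\ge2$.*** Assume the lemma for fewer variables. Let $g$ be linear with slope $\ell$, and let $T$ be the set of coordinates on which $V$ is not identically zero.

We may assume that $\ell_i=0$ for some $i\in T$. Otherwise, $V$ is a single space $V_\omega$. Choose a nonzero $\ell'\in V$ with $\sum_i\operatorname{sign}(\ell_i)\ell'_i=0$, and move from $\ell$ in each direction $\pm\ell'$ until a coordinate in $T$ first vanishes. Then $\ell$ is a combination without cancellation of the two endpoints, each of which is a multiple of a slope. By Step 1, it suffices to treat these.

Choose a linear $P$ with $\ell(P)_i\ne0$. A common factor of $g$ and $P$ is flat, since its reduction divides two affine functions with independent gradients. By Step 1, we may divide it out. Then $g$ and $P$ are coprime, so the ideal they generate contains a nonzero polynomial $H$ that omits $x_i$.

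By (P4), $\bar H$ vanishes at all real common zeros of $\bar g$ and $\bar P$. Among these three reductions, only $\bar P$ involves $t_i$. Thus, $\bar H$ vanishes on the hyperplane $\bar g=0$.

Let $V'$ be the space $V$ formed using only the variables other than $x_i$. By Lemma A.3, $\bar H$ is invariant under $V'^\perp$. If $\ell\notin V'$, the translates of the hyperplane by $V'^\perp$ would fill $\mathbb R^d$, forcing $\bar H=0$. So $\ell\in V'$. It is therefore a combination, with disjoint supports, of slopes of linear polynomials that omit $x_i$. These are sharp by induction, and Step 1 applies.

***Step 4: boxes with $\dim V=1$.*** We use induction on the least degree of an active polynomial $P$. By (P2), $P$ is linear, and by Step 1 it suffices to show that $P$ is sharp. This is clear if $\deg P=1$. Otherwise, a derivative of $P$ is active at the breakpoint of $P$. All linear polynomials are sharp there, by Step 3 or by induction, so Step 2 applies.

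If $V=0$, there is nothing to prove. ∎

### A.4 Proof of Theorem 4.1

We also write $S$ for the subset of $R^d$ defined by the same formula.

**Lemma A.5.** *Let $CB\subseteq S$ for a real $C>3$. If every atom derived true on $B$ holds at $y\in R^d$, then $y\in S$.*

*Proof.* We construct a point $y^*\in CB$ with $y^*\equiv y$. First, let $X$ be any term that evaluates on $B$.

- $X$ is defined at $y$, since $B\vdash0\cdot X\ge0$.
- If $m_B(X)\le1$, then $|X(y)|\le1$, since $B\vdash1\pm X\ge0$.
- If $r_B(X)<|X(b)|$, then $X(y)$ has the sign of $X(b)$. Indeed, one of $\pm X\ge0$ is derived, and $X^{-1}$ evaluates.

In particular, flat polynomials have the same sign at $y$ and $b$. Also, if $q$ is a flat quotient with $q(b)\sim1$, then $q(y)\sim1$. To see this, apply the second property to $cq$ and $c/q$ for real $c\in(0,1)$.

***Coordinates.*** For $a=1,2,\dots$, let $P_a$ be an active polynomial of least degree among those omitting $v_1,\dots,v_{a-1}$. Its nonzero derivatives of positive order are flat, so it is linear. Let $v_a$ be a variable at which its slope is nonzero. We stop after $k$ steps, when every nonzero polynomial in the remaining variables $u$ is flat. By triangularity, the slopes $\ell(P_a)$ and the unit vectors of $u$ form a basis of $\mathbb R^d$.

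Let $W$ be the set on which every $\partial_{v_a}^jP_a$, $j\ge1$, has the same sign as at $b$. It contains $y$, and all points $b+\rho t$ with $t$ finite. The map

$$\Phi=(u,P_1,\dots,P_k)$$

is injective on $W$. Indeed, Thom's lemma says that fixing the signs of all positive-order derivatives of a univariate polynomial defines an interval, possibly empty [Bochnak et al. 1998]. On that interval, $P_a$ is strictly monotone in $v_a$. So $\Phi$ determines $v_k,\dots,v_1$ in turn.

Next, for each flat $f$, there are $N\ge1$ and $h\in\mathbb R(u)$ with

$$f(b)^N\sim h(b_u),\qquad f(y)^N\sim h(y_u).\tag{6}$$

Indeed, (P4) gives a common zero $b'=b+\rho t'$ of the $P_a$ with $t'$ finite and $b'_u=b_u$. Since $\partial_{v_a}P_a(b')\ne0$, the coordinates of $b'$ are algebraic over $\mathbb R(b_u)$. In a polynomial equation for $f(b')\sim f(b)$ over this field, two nonzero terms must have the same order. This gives the first relation. The second follows because $f^N/h$ is a flat quotient.

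***Scales.*** Choose flat $f_a$ so that the polynomials $z_a=f_aP_a$ of any one class $\omega$ all have norm $\asymp\lambda_\omega$, for some $\lambda_\omega>0$. Let $\tau=(\tau_1,\dots,\tau_m)$ be a maximal subfamily of the $\lambda_\omega$ such that

$$h(b_u)\tau^\alpha\not\asymp1\quad\text{for all nonzero }h\in\mathbb R(u)\text{ and nonzero }\alpha\in\mathbb Z^m.\tag{7}$$

By maximality, there are $K\ge1$, nonzero $h_\omega\in\mathbb R(u)$, and $\alpha_\omega\in\mathbb Z^m$ such that $\lambda_\omega\asymp\sigma_\omega(b_u,\tau)$, where

$$\sigma_\omega(u,\tau)=|h_\omega(u)\tau^{\alpha_\omega}|^{1/K}.$$

Keeping $\tau$ fixed, we replace $\lambda_\omega$ by $\sigma_\omega(b_u,\tau)$.

***Matching scales at $y$.*** Consider all pairs $(X,\alpha)$ such that $X$ evaluates on $B$, $\alpha\in\mathbb Z^m$, and $m_B(X)\tau^\alpha\le1$. We claim that some $\tau'\in R_{>0}^m$ satisfies $|X(y)|\tau'^\alpha\le1$ for all these pairs.

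By saturation, it suffices to treat finitely many pairs $(X_j,\alpha_j)$, and we may assume that $X_j(y)\ne0$. The constraints are linear inequalities in the divisible ordered group $R_{>0}$. By Fourier–Motzkin elimination, they are solvable provided that $\prod_j|X_j(y)|^{n_j}\le1$ whenever $n_j\in\mathbb N$ and $\sum_jn_j\alpha_j=0$. This holds because, by (1),

$$m_B\Big(\prod_jX_j^{n_j}\Big)=\prod_j\big(m_B(X_j)\tau^{\alpha_j}\big)^{n_j}\le1.$$

The claim follows. Since terms can be rescaled by real constants,

$$\operatorname{st}\big(|X(y)|\tau'^\alpha\big)\le\operatorname{st}\big(m_B(X)\tau^\alpha\big)\quad\text{whenever }m_B(X)\tau^\alpha\text{ is finite}.\tag{8}$$

Now consider any polynomial $\sum_\alpha h_\alpha(u)\tau^\alpha$. By (7), at $(b_u,\tau)$ one nonzero summand is infinitely larger than the others. Applying (8) to the ratios of the summands, the same summand dominates at $(y_u,\tau')$, and it has the same sign. By (P1), it also dominates at $((b+\rho t)_u,\tau)$ for finite $t$. Thus,

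$$(y_u,\tau')\equiv((b+\rho t)_u,\tau)\quad\text{for all finite }t.\tag{9}$$

***The factor three.*** Let $p$ be a nonzero real combination of the $z_a$ of one class $\omega$, and write

$$\hat p(t)=\operatorname{st}(p_B/\lambda_\omega)=\hat p(0)+\langle\ell,t\rangle.$$

The slopes are independent, so $\ell\ne0$. By Lemma A.4, $p$ has a term $X$ with $r_B(X)\le\lambda_\omega(|\ell|_1+o(1))$. Apply (8) to $(X^K/h_\omega,-\alpha_\omega)$. It shows that

$$w(p)=\operatorname{st}\frac{p(y)}{\sigma_\omega(y_u,\tau')}$$

exists, and that $|w(p)|\le|\hat p(0)|+|\ell|_1$. We claim that

$$|w(p)-\hat p(0)|\le3|\ell|_1.\tag{10}$$

If $|\hat p(0)|\le|\ell|_1$, this is the triangle inequality. Otherwise, $r_B(X)<|X(b)|$, so $p(y)$ has the sign of $\hat p(0)$. Applying (1) and (8) to $((X^{-1})^Kh_\omega,\alpha_\omega)$ gives $|w(p)|\ge|\hat p(0)|-|\ell|_1$. In this case, $|w(p)-\hat p(0)|\le|\ell|_1$.

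The map $\ell\mapsto w(p)-\hat p(0)$ is linear within each class, and different classes have disjoint supports. By (10), these maps together define a functional of norm at most three on a subspace of $(\mathbb R^d,|\cdot|_1)$. By the Hahn–Banach theorem, there is $t\in[-3,3]^d$ with $w(z_a)=\hat z_a(t)$ for all $a$.

***The point $y^*$.*** Let $u^*=(b+\rho t)_u$. By (9), there is $y^*$ with $y^*_u=u^*$ and $(y^*,\tau)\equiv(y,\tau')$. In particular, $y^*\in W$. Since $\sigma_\omega(u^*,\tau)\sim\lambda_\omega$, we have $\operatorname{st}(z_a(y^*)/\lambda_\omega)=\hat z_a(t)$.

Applying (6) to $f_a$ gives

$$f_a(y^*)^N\sim h(u^*)\sim h(b_u)\sim f_a(b)^N.$$

The signs agree, so $f_a(y^*)\sim f_a(b)$. Dividing $z_a$ by $f_a$, we obtain $\operatorname{st}(P_a(y^*)/\|P_a\|)=\bar P_a(t)$.

By (P4), some $t'$ with $\operatorname{st}t'=t$ satisfies $\Phi(b+\rho t')=\Phi(y^*)$. Both points lie in $W$, so they are equal. Since $C>3$, we conclude that $y^*\in CB\subseteq S$. Finally, $y\equiv y^*$, so $y\in S$. ∎

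We now use saturation twice. Fix a box $B$ over $R$ with $CB\subseteq S$. By Lemma A.5, no point outside $S$ satisfies all the atoms derived true on $B$. Hence finitely many of these atoms already imply membership in $S$. Their conjunction $Y'$ is a certificate with $B\vdash Y'$.

Next, for each conjunctive certificate $Y'$, the set of $(b,\rho)\in R^{2d}$ with $B\vdash Y'$ is semialgebraic. We have just shown that these sets cover the semialgebraic set $\{(b,\rho):\rho>0,\ CB\subseteq S\}$. There are at most continuum many of them, so finitely many suffice. Restricting to real boxes proves the theorem. ∎

### A.5 Proof of Theorem 4.2

We now work over $\mathbb R$. Discard the members of $\mathcal Y$ that are nowhere defined. Write each remaining subterm that is not identically zero as $p/q$, with $p,q\in\mathbb R[u,v]$. For each of the finitely many polynomials $g$ obtained,

$$g(e^2,se^3)=e^m\big(g_0(s)+O(e)\big)\qquad(e\to0^+)$$

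for some $m$ and some nonzero polynomial $g_0$. Only monomials $u^iv^j$ with $2i+3j=m$ contribute to $g_0$. Their exponents $j$ have the same parity, so $g_0$ is even or odd.

Choose $w>1$ close to $1$ and $w'>0$ close to $0$, neither of which is a root of any $g_0$. Let $\pi(s)$ be the point with $(u,v)=(e^2,se^3)$. For small $e$ and $s\in\{\pm w,\pm w'\}$, every subterm is defined at $\pi(s)$, and the sign of $p/q$ there is that of $p_0(s)q_0(s)$.

Let $B$ be the cube with center $\pi(-(w-w')/2)$ and radius $(w+w')e^3/2$. It contains $\pi(-w)$, $\pi(-w')$, and $\pi(w')$. Suppose that $Y'\in\mathcal Y$ is derived true on a box containing $B$. Then each atom of $Y'$ has the same truth value at these three points.

For an atom $p/q\ge0$, comparing $\pi(w')$ with $\pi(-w')$ shows that $p_0q_0$ is even. So the atom has the same value at $\pi(w)$ as at $\pi(-w)$. This is also true of atoms whose term is identically zero. Thus, $Y'$ holds at $\pi(w)$. But $\pi(w)\notin S$, a contradiction.

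Finally, the $\ell_\infty$ distance from the center of $B$ to the complement of $S$ is $(1+(w-w')/2+O(e))e^3$. Its ratio to the radius is

$$\frac{2+w-w'}{w+w'}+O(e),$$

which exceeds $C$ when $w-1$, $w'$, and $e$ are small enough. ∎

### A.6 Proof of Theorem 5.1

By a union bound over the $d$ variables, with probability at least $1-\Delta$ we have $\mu\in B_n$ for all $n$. On this event, if the algorithm returns $I$, then $\mu\in B_n\subseteq S_I$, so $I$ is correct.

On the same event, $(C+1)\varepsilon_n<\gamma$ implies that $CB_n\subseteq S_I$ for the correct $I$. By $C$-completeness, the algorithm has stopped by round $n$. Solving $5\varepsilon_n<\gamma$ gives the stated bound.

Finally, almost surely the empirical means converge to $\mu$, and $\varepsilon_n\to0$. If $\gamma>0$, then eventually $CB_n\subseteq S_I$, so the algorithm terminates. ∎

### A.7 Proof of Theorem 5.2

Fix a sample sequence whose empirical means converge to $\mu$. Let $L=\frac59\log(1/\Delta)$, and fix $\theta>0$. We use two observations as $\Delta\to0$.

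1. At $n=\lceil L/\theta^2\rceil$, the center of $B_n$ tends to $\mu$, and its radius tends to $\theta$.
2. Let $\theta'<\theta$. For small $\Delta$, every $B_n$ with $n\le L/\theta^2$ contains the cube of radius $\theta'$ around $\mu$.

For the second, note that $\varepsilon_n\ge\sqrt{L/n}\ge\theta$. The center is within $\theta-\theta'$ of $\mu$ for all but finitely many $n$, and for each exceptional $n$ the radius tends to infinity.

Using the first observation with $\theta<\gamma$, and the second with $\theta>\theta'>\gamma$, gives $J^*/L\to\gamma^{-2}$. Using the first with $\theta<\gamma/C$ gives $\limsup J/L\le C^2\gamma^{-2}$. This proves (a).

For (b), choose $C'\in[1,3)$ with $C'^2\ge9-\eta$, and apply Theorem 4.2 to $\mathcal Y_{\mathsf{true}}$ and $C'$. Let $\mu$ and $r$ be the center and radius of the resulting cube $B$, so that $\gamma\ge C'r$. A box containing $B$ derives no member of $\mathcal Y_{\mathsf{true}}$. It also derives no member of $\mathcal Y_{\mathsf{false}}$, because it contains $\mu\notin S_{\mathsf{false}}$. The second observation with $\theta'=r$ gives $\liminf J/L\ge r^{-2}$. Therefore,

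$$\liminf_{\Delta\to0} J/J^*\ge\gamma^2/r^2\ge9-\eta.\qquad∎$$
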